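# Fixed-Point Causal Models Without a Topological Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Scetbon et al. (2024) describe structural causal models (SCMs) as fixed-point problems $X=H(X,N)$. This removes the graph from the model but keeps a topological order (TO). We remove the order as well, and determine exactly what must replace it. For locally Lipschitz mechanisms, the problem has a unique solution under every node-wise intervention if and only if its Jacobian is acyclic at almost every point. The order may change from point to point, and there may be no variable that comes first. These models still obey the truncated factorization and $d$-separation. Their causal graphs are exactly the directed graphs in which every cycle contains two nodes with a common parent, and our construction proves the conjecture of Tselentis and Baumeler (2023) on admissible causal structures. Finally, we show that recovery does not need a global order. Pointwise orders identify the counterfactuals of invertible models, and under additive Gaussian noise with equal variances a single constrained regression identifies the whole SCM.

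## 1. Introduction

Most of causal machine learning rests on the assumption that the variables can be ordered so that causes precede effects (Pearl, 2009). The order provides three guarantees. The equations remain uniquely solvable after any intervention, the likelihood is a product over mechanisms, and the mechanisms can be recovered from observations.

The order is also the main obstacle to learning. Scetbon et al. (2024) write an SCM as a fixed-point problem and an intervention as the replacement of $H$ by $T\circ H$. Their formalism needs no directed acyclic graph (DAG), but $H$ must be triangular in a TO, which a separate pretrained model has to predict. Dropping the order leads to general cyclic SCMs, for which all three guarantees can fail (Spirtes, 1995; Bongers et al., 2021).

The fixed-point view suggests a more basic question. If we ask only that every node-wise intervention $T\circ H$ have a well-defined outcome, which models remain, and how much of causal inference survives?

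**Our Contributions.** We characterize these models and show that they keep all three guarantees.

- In Section 2, we prove that unique solvability under all interventions is equivalent to acyclicity of the Jacobian at almost every point, and also to normalization of the product likelihood. We then derive the truncated factorization and $d$-separation.
- In Section 3, we determine all the causal graphs of such models. This settles the conjecture of Tselentis and Baumeler (2023).
- In Section 4, we extend the counterfactual recovery theorem of Scetbon et al. (2024) from one global order to orders that vary with the point. For additive Gaussian noise we obtain recovery with no order information.

### 1.1 Related Work

**Ordered and Cyclic SCMs.** Recovery results for triangular models assume one global order (Javaloy et al., 2023; Scetbon et al., 2024; Tan et al., 2026). The simple SCMs of Bongers et al. (2021) allow cycles and remain solvable under hard interventions, but not under all soft ones, and $d$-separation can fail for them. Methods for cyclic models with soft interventions therefore assume that the intervened system is contractive (Turkoglu et al., 2026). We find the largest class that needs no such restriction.

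**Consistency Without Causal Order.** Witsenhausen (1971) showed that a system can be solvable under all policies without being sequential, and Heymann et al. (2021) brought his model to causal inference. In physics, such systems are called process functions (Baumeler and Wolf, 2016; Baumeler et al., 2019). There, uniqueness under all interventions is known to be equivalent to existence (Baumeler and Tselentis, 2021). For binary variables, the two-point condition and the recursive solver used below are those of unique sink orientations (Szabó and Welzl, 2001). We do not claim this combinatorial layer as new. Its criteria are global, and what we add is an equivalent local one. Tselentis and Baumeler (2023) found a necessary condition on the graphs of such systems and conjectured that it is sufficient. We know of no earlier proof.

**From Local to Global Conditions.** For differentiable mechanisms, our implication from acyclic Jacobians to uniqueness also follows from the univalence theorem of Gale and Nikaido (1965), which Soulé (2003) applied to gene networks. Shih and Dong (2005) proved a Boolean analogue. Our volume argument needs the hypothesis only almost everywhere, so it covers ReLU networks and can be expressed as an expected penalty.

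**Additive Noise Models.** Gaussian additive noise models (ANMs) on DAGs are identifiable under nonlinearity (Peters et al., 2014) or equal variances (Peters and Bühlmann, 2014; Gao et al., 2020). The proofs use a global order, which our models need not have. We adapt the leaf criterion of Rolland et al. (2022) so that it works inside an arbitrarily small box.

## 2. Order-Free Fixed-Point SCMs

We first define the models, then characterize them, and finally derive their causal calculus. All proofs are in the Appendix.

### 2.1 Fixed-Point Problems and Their Graphs

**Notations.** We write $[d]=\{1,\dots,d\}$. A *box* is a product of nonempty open intervals. Cycles are directed and simple, and a self-loop is a cycle. The noise $N$ always has independent coordinates. The following condition is assumed throughout.

**Condition 2.1.** $H(x,n)=(H_i(x,n_i))_{i\in[d]}$, where each $H_i:\mathbb R^d\times\mathbb R\to\mathbb R$ is continuous, and is locally Lipschitz in $x$ for each $n_i$.

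There is no restriction on the coordinates of $x$ that $H_i$ may use. An *intervention* is a map $T(u)=(T_1(u_1),\dots,T_d(u_d))$ with arbitrary $T_i:\mathbb R\to\mathbb R$. It defines the problem

$$x=T\circ H(x,n).\tag{1}$$

A constant $T_i$ is a hard intervention on node $i$, and $T_i=\mathrm{id}$ leaves that node untouched.

**Definition 2.2 (Graphs).** The *causal graph* $\mathcal G_H$ has an edge $j\to i$ if $H_i(x,\cdot)\ne H_i(y,\cdot)$ for some $x,y$ that differ only in coordinate $j$.

By Rademacher's theorem, at almost every $x$ all the maps $H_i(\cdot,r)$ with $r\in\mathbb Q$ are differentiable. At such a point, the *local graph* $\mathcal G_H(x)$ has an edge $j\to i$ if $\partial_{x_j}H_i(x,r)\neq0$ for some $r\in\mathbb Q$.

**Definition 2.3 (Order-Free SCM).** $H$ is *locally acyclic* if $\mathcal G_H(x)$ is acyclic for almost every $x$. We then call $(H,\mathbb P_N)$ an *order-free SCM*.

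We say that $H$ is *ordered on a box* $B$ if the nodes can be ordered so that, for $x\in B$, each $H_i$ uses only earlier coordinates of $x$. The models of Scetbon et al. (2024) are ordered on $\mathbb R^d$.

### 2.2 Characterization

**Well-Posedness Problem.** For which $H$ does (1) have exactly one solution, for every noise value and every intervention?

Our main result gives a complete answer.

**Theorem 2.4.** *The following are equivalent.*

*(a) $H$ is locally acyclic.*

*(b) For every $n$ and every intervention $T$, problem (1) has exactly one solution.*

*(c) For every $n$ and every intervention with affine components, problem (1) has at most one solution.*

*(d) For all $x\ne y$, there is a node $i$ with $x_i\neq y_i$ and $H_i(x,\cdot)=H_i(y,\cdot)$.*

*(e) For every $n$, every bounded smooth intervention $T$, and all smooth compactly supported probability densities $\rho_1,\dots,\rho_d$ on $\mathbb R$,*

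$$\int_{\mathbb R^d}\prod_{i=1}^d\rho_i\big(x_i-T_i(H_i(x,n_i))\big)\,dx=1 .$$

In an ordered model, (d) is witnessed by the first coordinate where $x$ and $y$ differ. The theorem provides such a coordinate even when every path from $x$ to $y$ crosses regions with incompatible orders. Statement (e) says that, when independent noise is added to the intervened equations, the product of the node-wise likelihoods is normalized without a Jacobian correction.

**Remark 2.5.** Both the regularity assumption and the notion of "almost every" matter. The map $H(x,n)=(u(x_2),u(x_1))+n$ violates (d) for every nonconstant $u$. If $u$ is the Cantor function, $H$ is continuous and its Jacobian in $x$ vanishes almost everywhere. If $u'$ is the indicator of a Cantor set of positive measure, $H$ is Lipschitz and this Jacobian vanishes on a dense open set.

**Example 2.6 (No First Variable).** Write $t^{\pm}=\max(\pm t,0)$. Let $X=h(X)+N$ with $N\sim\mathcal N(0,I_3)$ and

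$$h_1=2\min(x_2^+,x_3^-),\qquad h_2=2\min(x_3^+,x_1^-),\qquad h_3=2\min(x_1^+,x_2^-).$$

This is a ReLU version of the three-party process of Araújo and Feix, studied by Baumeler and Wolf (2016). In each open orthant at most one $h_i$ is nonzero, so the model is locally acyclic. Its causal graph contains all six edges between distinct nodes.

No mixture of acyclic SCMs has the same interventional distributions, even with hidden confounders. In such a mixture, some node $i$ has no observed ancestor with probability at least $1/3$. Interventions on the other two nodes then move the law of $X_i$ by at most $2/3$ in total variation. Here, $\mathrm{do}(X_2=a,X_3=-a)$ gives $X_1\sim\mathcal N(2a,1)$ for every $a\ge0$, and the other nodes behave symmetrically.

The next result explains how ordered models sit inside the new class.

**Proposition 2.7.** *Let $H$ be locally acyclic. Then every box contains a box on which $H$ is ordered. If each $H_i(\cdot,n_i)$ is real analytic, then $H$ is ordered on $\mathbb R^d$.*

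For analytic mechanisms, the existence of a TO is therefore a consequence of well-posedness. For smooth or ReLU mechanisms it is an additional assumption.

### 2.3 Causal Calculus Without an Order

**Theorem 2.8.** *Let $X$ be the solution of an order-free SCM.*

*(i) For each $i$, the random function $H_i(X,\cdot)$ is independent of $N_i$.*

*Suppose also that $H_i(x,N_i)$ has a continuous density $k_i(\cdot\mid x)$ for every $i$ and $x$.*

*(ii) For every $S\subset[d]$, under $\mathrm{do}(X_{S^c}=x_{S^c})$ the vector $X_S$ has density $x_S\mapsto\prod_{i\in S}k_i(x_i\mid x)$.*

*(iii) If $C$ $d$-separates $A$ from $B$ in $\mathcal G_H$, then $X_A$ and $X_B$ are independent given $X_C$.*

Taking $S=[d]$ in (ii) gives the exact observational likelihood, at the cost of one evaluation of each conditional density.

## 3. Causal Graphs of Order-Free SCMs

We now identify the graphs that replace DAGs. Following Tselentis and Baumeler (2023), a directed graph has *siblings on cycles* if each of its cycles contains two distinct nodes with a common parent. That parent may lie on or off the cycle.

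**Theorem 3.1.** *A directed graph $\mathcal G$ on $[d]$ is the causal graph of an order-free SCM if and only if it has siblings on cycles. In that case it is realized by the smooth model*

$$H_i(x,n_i)=\prod_{j\in\mathrm{pa}(i)}\beta(x_j-i)+n_i,\tag{2}$$

*where $\beta$ is any smooth function supported in $(-1/2,1/2)$ with $\beta(0)=1$.*

Tselentis and Baumeler proved that siblings on cycles is necessary for a graph to carry a faithful and consistent causal model, classical or quantum. They conjectured the converse, proposed an explicit finite model for each such graph, and checked its consistency numerically on small graphs. Model (2) is a smooth interpolation of theirs. Its local acyclicity is immediate, and Theorem 2.4 supplies the global statement.

**Corollary 3.2 (The Tselentis–Baumeler Conjecture).** *Let $\mathcal G$ have siblings on cycles. Let each node $j$ output a value $o_j\in\mathrm{ch}(j)\cup\{\bot\}$, where $\mathrm{ch}(j)$ is its set of children. Let node $i$ receive the bit*

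$$\omega_i(o)=\prod_{j\in\mathrm{pa}(i)}\mathbf 1\{o_j=i\}.$$

*Then for all maps $T_i:\{0,1\}\to\mathrm{ch}(i)\cup\{\bot\}$, the system $o_i=T_i(\omega_i(o))$, $i\in[d]$, has exactly one solution.*

Together with their necessity theorem, this shows that finite, smooth and quantum causal models all admit the same graphs.

## 4. Recovery of Order-Free SCMs

### 4.1 Partial Recovery from Local Orders

We call an SCM *invertible* if each $H_i(x,\cdot)$ is a bijection of $\mathbb R$ and each $N_i$ has a continuous, strictly increasing distribution function.

**Partial Recovery Problem.** Suppose that we are given $\mathbb P_X$ and, for almost every $x$, an order of the nodes that is compatible with $\mathcal G_H(x)$. Are the counterfactuals determined?

The answer is positive, however the order varies with $x$.

**Theorem 4.1.** *Let $(H,\mathbb P_N)$ and $(\tilde H,\mathbb P_{\tilde N})$ be invertible order-free SCMs with the same observational law. Assume that $\mathcal G_H(x)\cup\mathcal G_{\tilde H}(x)$ is acyclic for almost every $x$. Then there are homeomorphisms $\psi_i$ of $\mathbb R$ such that $\psi_i(N_i)$ has the law of $\tilde N_i$ and*

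$$H_i(x,n_i)=\tilde H_i(x,\psi_i(n_i))\quad\text{for all }i,x,n_i.$$

*In particular, the two SCMs have the same interventional and counterfactual distributions.*

For fully supported noise, the identification statement in the weak partial recovery theorem of Scetbon et al. (2024) is the case of a constant order.

### 4.2 Full Recovery of Gaussian ANMs

An *order-free Gaussian ANM* is a pair $(h,\sigma)$ such that $H(x,n)=h(x)+n$ is locally acyclic and $N_i\sim\mathcal N(0,\sigma_i^2)$ with $\sigma_i>0$.

We say that $h$ has *no affine edge* on a box $B_0$ if, on every box $B\subset B_0$, any $h_j$ that is affine in a coordinate $x_l$ does not depend on $x_l$. Here "affine in $x_l$" means affine for each fixed value of the other coordinates.

**Theorem 4.2.** *Let $(h,\sigma)$ and $(g,\tau)$ be order-free Gaussian ANMs with the same observational law. Then $\sigma=\tau$ and $h=g$ on all of $\mathbb R^d$ under any one of the following conditions:*

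*(i) on some box, $h$ and $g$ are ordered by the same permutation;*

*(ii) the vectors $\sigma$ and $\tau$ are proportional;*

*(iii) $h$ has no affine edge on some box.*

*In all cases, at most $d!$ order-free Gaussian ANMs share a given observational law.*

Generic linear Gaussian models attain the bound $d!$. Allowing the order to vary with the point therefore does not increase the worst-case ambiguity. Conditions (i) and (iii) concern a single box, which may be arbitrarily small. Example 2.6 satisfies (iii) on the positive orthant, so its observational law determines it among all order-free Gaussian ANMs.

### 4.3 Training and Generation

**Training.** A square matrix $A$ satisfies $\operatorname{tr}e^{A\odot A}\ge d$, with equality exactly when its graph is acyclic (Zheng et al., 2018). Nonparametric DAG learners apply this function to an averaged squared Jacobian (Zheng et al., 2020). Moving the average outside gives

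$$\mathcal R(g)=\mathbb E\Big[\operatorname{tr}\exp\big(\operatorname{Jac}g(X)\odot\operatorname{Jac}g(X)\big)-d\Big].$$

When $X$ has a positive density, $\mathcal R(g)=0$ is equivalent to local acyclicity, and hence to well-posedness.

**Corollary 4.3.** *Let $X$ follow an order-free Gaussian ANM $(h,\sigma)$ with equal variances. Then $h$ is the unique minimizer of $\mathbb E\|X-g(X)\|_2^2$ among locally Lipschitz maps $g$ with $\mathcal R(g)=0$.*

This is the loss of Scetbon et al. (2024), with the constraint $\mathcal R(g)=0$ in place of their predicted TO.

**Generation.** Plain fixed-point iteration can fail. In Example 2.6 with $n=(-1,-1,-1)$, the solution is $n$, but the orbit of $(1,-1,-1)$ has period three. The following recursion, called with $S=[d]$ and any $z$, always returns the exact solution of (1) (Lemma A.3).

> **Algorithm 1.** $\mathrm{Solve}(S,z)$
> 1. If $S=\emptyset$, return $z$. Otherwise pick $l\in S$.
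> 2. Set $x\leftarrow\mathrm{Solve}(S\setminus\{l\},z)$.
> 3. Set $z_l\leftarrow T_l(H_l(x,n_l))$.
> 4. Return $\mathrm{Solve}(S\setminus\{l\},z)$.

It evaluates $2^{|S|}-1$ mechanisms. Applying it to the strongly connected components $C$ of $\mathcal G_H$ in topological order costs $\sum_C(2^{|C|}-1)$ evaluations, which equals $d$ for a DAG.

## 5. Conclusion

A fixed-point problem is well posed under all node-wise interventions exactly when its Jacobian is acyclic almost everywhere. This condition preserves the usual causal calculus, determines the possible causal graphs, and supports recovery from observations. Our recovery results are at the population level, and full recovery is proved only for Gaussian noise. We do not know whether order-free SCMs with large strongly connected components can be solved or trained in polynomial time.

## Appendix: Proofs

### A.1 Preliminary Lemmas

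We use a slightly more general setting, which is needed for Theorem 4.1. For each $i$, let $\mathcal F_i$ be a nonempty countable set of locally Lipschitz functions $\mathbb R^d\to\mathbb R$, and put $\theta_i(x)=(f(x))_{f\in\mathcal F_i}$. At points where all these functions are differentiable, let $\mathcal G(x)$ have an edge $j\to i$ if $\partial_jf(x)\neq0$ for some $f\in\mathcal F_i$. The *two-point condition* is

$$\text{for all }x\neq y\text{, there is }i\text{ with }x_i\ne y_i\text{ and }\theta_i(x)=\theta_i(y).\tag{TP}$$

Unless stated otherwise, $\mathcal F_i=\{H_i(\cdot,r):r\in\mathbb Q\}$. Then $\mathcal G(x)=\mathcal G_H(x)$. By continuity in the noise, $\theta_i(x)=\theta_i(y)$ is equivalent to $H_i(x,\cdot)=H_i(y,\cdot)$, so (TP) is statement (d) of Theorem 2.4. For a node $i$ on a cycle, $i^-$ denotes its predecessor on that cycle.

**Lemma A.1.** *Let $b:\mathbb R^d\to\mathbb R^d$ be bounded and locally Lipschitz, and let $\rho$ be smooth with compact support. Then*

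$$\int\rho(x-b(x))\det(I-\operatorname{Jac}b(x))\,dx=\int\rho .$$

*Proof.* A smooth proper map $\Phi$ of $\mathbb R^d$ satisfies $\int(\rho\circ\Phi)\det\operatorname{Jac}\Phi=\deg(\Phi)\int\rho$ (Bott and Tu, 1982, §4), and the degree is invariant under proper homotopies. If $b$ is smooth, then $x-tb(x)$, $t\in[0,1]$, is a proper homotopy from the identity. The degree is thus one and the formula holds.

In general, apply this to mollifications $b_\varepsilon$ of $b$. They are bounded by $\sup\|b\|$, so all the integrands vanish outside one compact set. On that set $b_\varepsilon\to b$ uniformly, and $\operatorname{Jac}b_\varepsilon\to\operatorname{Jac}b$ boundedly and almost everywhere. Dominated convergence concludes the proof. ∎

**Lemma A.2.** *The following are equivalent.*

1. *$\mathcal G(x)$ is acyclic for almost every $x$.*
2. *$\int\rho(x-b(x))\,dx=1$ whenever $\rho$ is a product of smooth compactly supported probability densities and $b_i=T_i\circ f_i$, with $f_i\in\mathcal F_i$ and $T_i$ smooth and bounded.*
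3. *(TP) holds.*

*Proof.* **1 ⇒ 2.** By the chain rule, for almost every $x$ the nonzero entries of $\operatorname{Jac}b(x)$ correspond to edges of $\mathcal G(x)$. This matrix is then strictly triangular after a permutation of the nodes, so $\det(I-\operatorname{Jac}b(x))=1$. Apply Lemma A.1.

**2 ⇒ 3.** Suppose that a pair $x\ne y$ violates (TP). For each $i$ with $x_i\neq y_i$, choose $f_i\in\mathcal F_i$ with $f_i(x)\ne f_i(y)$. Then choose a smooth bounded $T_i$ that equals $x_i$ near $f_i(x)$ and $y_i$ near $f_i(y)$. For every other $i$, take any $f_i$ and $T_i\equiv x_i$.

By continuity, there is a cube $Q=(-\delta,\delta)^d$ such that $b\equiv x$ on $x+Q$ and $b\equiv y$ on $y+Q$. These two sets are necessarily disjoint. If $\rho$ is supported in $Q$, each contributes $1$ to $\int\rho(z-b(z))\,dz$. The integral is therefore at least $2$, a contradiction.

**3 ⇒ 1.** Suppose that $\mathcal G(z)$ is defined and has a cycle, and let $C$ be a shortest one. Any further edge between nodes of $C$ would create a shorter cycle. Hence $i^-$ is the only parent of $i$ within $C$, for each $i\in C$.

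Choose $f_i\in\mathcal F_i$ with $\partial_{i^-}f_i(z)\neq0$, and let $v$ be the indicator vector of $C$. The derivative of $f_i$ at $z$ in direction $v$ is $\partial_{i^-}f_i(z)\ne0$. For small $\varepsilon>0$, we thus have $f_i(z+\varepsilon v)\ne f_i(z)$ for all $i\in C$. The pair $z$, $z+\varepsilon v$ violates (TP). ∎

**Lemma A.3.** *Assume (TP). Let $F_i:\mathbb R^d\to\mathbb R$ be functions such that $F_i(x)=F_i(y)$ whenever $\theta_i(x)=\theta_i(y)$. For every $S\subset[d]$ and $z\in\mathbb R^d$, the system*

$$x_i=F_i(x)\ \ (i\in S),\qquad x_j=z_j\ \ (j\notin S)$$

*has a unique solution $s_S(z)$. Moreover, for $l\in S$ and $S'=S\setminus\{l\}$:*

1. *$\theta_l(s_{S'}(z))$ does not depend on $z_l$.*
2. *$s_S(z)=s_{S'}(z')$, where $z'$ is $z$ with $z_l$ replaced by $F_l(s_{S'}(z))$.*

*Proof.* If $x\ne y$ both satisfy the $i$-th equation, then $i$ cannot be the index provided by (TP). Indeed, $\theta_i(x)=\theta_i(y)$ would give $x_i=F_i(x)=F_i(y)=y_i$. Two solutions of the system agree outside $S$, so this proves uniqueness.

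We prove the rest by induction on $|S|$, starting from $s_\emptyset(z)=z$. Let $z,z'$ differ only in coordinate $l$, and put $x=s_{S'}(z)$ and $y=s_{S'}(z')$. These points satisfy the equations in $S'$ and agree outside $S$. The index provided by (TP) must therefore be $l$, which proves claim 1.

For the choice $z'_l=F_l(x)$, claim 1 gives $y_l=F_l(x)=F_l(y)$. Hence $y$ solves the system for $S$, which proves existence and claim 2. ∎

Claim 2 is the recursion of Algorithm 1. When $F_i=H_i(\cdot,n_i)$, it expresses $s_S(z)$ as a finite composition of continuous maps. Thus $s_S(z)$ is a continuous function of $(z,n_S)$.

### A.2 Proof of Theorem 2.4

Lemma A.2 shows that (a), (d) and the restriction of (e) to $n\in\mathbb Q^d$ are equivalent. The integrand in (e) is bounded, continuous in $n$, and supported in a compact set that does not depend on $n$. Hence (e) extends from rational $n$ to all $n$.

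Lemma A.3 with $F_i=T_i\circ H_i(\cdot,n_i)$ gives (d) ⇒ (b), and (b) ⇒ (c) is immediate.

Finally, suppose that $x\ne y$ violates (d). For each $i$ with $x_i\ne y_i$, choose $n_i$ with $H_i(x,n_i)\ne H_i(y,n_i)$, and let $T_i$ be the affine map sending these two numbers to $x_i$ and $y_i$ respectively. For every other $i$, take $n_i=0$ and $T_i\equiv x_i$. Then both $x$ and $y$ solve (1), so (c) fails. ∎

### A.3 Proof of Proposition 2.7

For a box $B$, let $\mathcal G_B$ have an edge $j\to i$ if $\theta_i$ differs at two points of $B$ that differ only in coordinate $j$. Among the sub-boxes of the given box, choose $B$ with the fewest edges. Every sub-box of $B$ then has the same graph as $B$.

Suppose that $\mathcal G_B$ has a cycle $C$, and define

$$\Omega=\{(x,y)\in B^2: x_j\ne y_j\text{ exactly for }j\in C\},\qquad \Omega_i=\{(x,y)\in\Omega:\theta_i(x)\ne\theta_i(y)\}.$$

For $i\in C$, the set $\Omega_i$ is open in $\Omega$. We show that it is also dense. Fix $(x,y)\in\Omega$. Every small box around $x$ contains points $x',x''$ that differ only in coordinate $i^-\in C$ and satisfy $\theta_i(x')\ne\theta_i(x'')$. Let $y'$ agree with $y$ on $C$ and with $x'$ elsewhere. Both $(x',y')$ and $(x'',y')$ lie in $\Omega$ and are close to $(x,y)$, and at least one lies in $\Omega_i$.

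A finite intersection of dense open sets is dense, so $\bigcap_{i\in C}\Omega_i\ne\emptyset$. This contradicts (TP). Hence $\mathcal G_B$ is acyclic, and $H$ is ordered on $B$.

In the analytic case, if $j\to i$ is not in $\mathcal G_B$, then $\partial_{x_j}H_i(\cdot,n_i)$ vanishes on $B$ and therefore everywhere. So $\mathcal G_H=\mathcal G_B$ is acyclic. ∎

### A.4 Proof of Theorem 2.8

We apply Lemma A.3 with $F_i=H_i(\cdot,N_i)$.

**(i)** The two claims of the lemma give $\theta_i(X)=\theta_i(s_{[d]\setminus\{i\}}(0))$. The right side is a function of $(N_j)_{j\ne i}$, and $\theta_i(X)$ determines $H_i(X,\cdot)$.

**(ii)** Continuous densities are unique, so $k_i(\cdot\mid x)$ depends on $x$ only through $\theta_i(x)$. It is jointly measurable, since

$$k_i(a\mid x)=\lim_{m\to\infty} m\,\mathbb P\big(a<H_i(x,N_i)\le a+1/m\big).$$

We use induction on $|S|$, the empty case being trivial. Fix the values outside $S$ and pick $l\in S$. Let $Z(a)$ solve the equations in $S'=S\setminus\{l\}$ when coordinate $l$ is set to $a$. It is a continuous function of $(a,N_{S'})$.

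By Lemma A.3, the solution for $S$ is $X=Z(X_l)$ with $X_l=H_l(Z(0),N_l)$, and $\theta_l(Z(a))=\theta_l(Z(0))$ for all $a$. Conditionally on $N_{S'}$, the variable $X_l$ therefore has density

$$a\mapsto k_l(a\mid Z(0))=k_l(a\mid Z(a)).$$

For measurable $\varphi\geq0$, Tonelli's theorem and the induction hypothesis applied to $Z(a)$ give

$$\mathbb E\,\varphi(X)=\int\mathbb E\big[\varphi(Z(a))\,k_l(a\mid Z(a))\big]\,da=\int\varphi(x)\prod_{i\in S}k_i(x_i\mid x)\,dx_S .$$

**(iii)** Let $W$ consist of $A\cup B\cup C$ and all their ancestors. In any directed graph, $C$ $d$-separates $A$ from $B$ exactly when it separates them in the moral graph of the subgraph induced by $W$ (Lauritzen et al., 1990; Spirtes, 1995).

The equations in $W$ involve only $x_W$, so $X_W$ is unchanged by fixing the other coordinates. By (ii), its density is $\prod_{i\in W}k_i(x_i\mid x_{\mathrm{pa}(i)})$. Each factor involves a clique of the moral graph. By separation, $W\setminus C$ splits into disjoint sets $A'\supset A$ and $B'\supset B$ such that no factor involves both. The density is then a function of $(x_{A'},x_C)$ times a function of $(x_{B'},x_C)$, which gives the conditional independence. ∎

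### A.5 Proof of Theorem 3.1 and Corollary 3.2

**Necessity.** This direction adapts the argument of Tselentis and Baumeler (2023). Suppose that $\mathcal G_H$ has a cycle $C$ whose parent sets $\mathrm{pa}(i)$, $i\in C$, are pairwise disjoint. Each $\theta_i$ depends only on the coordinates in $\mathrm{pa}(i)$.

For each $i\in C$, choose two assignments of these coordinates that differ only at $i^-$ and give different values of $\theta_i$. By disjointness, the assignments can be merged into two points $x,y\in\mathbb R^d$, with all remaining coordinates equal to $0$. These points differ exactly on $C$, and $\theta_i(x)\neq\theta_i(y)$ for all $i\in C$. By Theorem 2.4, $H$ is not locally acyclic.

**Sufficiency.** Let $\mathcal G$ have siblings on cycles, and define $H$ by (2), with the empty product equal to $1$. Each factor is nonconstant and can equal $1$, so $\mathcal G_H=\mathcal G$.

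If a node $i$ has an incoming edge in $\mathcal G_H(x)$, then $|x_p-i|<1/2$ for every $p\in\mathrm{pa}(i)$. Otherwise one factor in (2) would vanish in a neighbourhood of $x$.

A cycle of $\mathcal G_H(x)$ would be a cycle of $\mathcal G$, so it would contain nodes $i\ne i'$ with a common parent $p$ in $\mathcal G$. Both nodes have incoming edges in $\mathcal G_H(x)$. Hence $|x_p-i|<1/2$ and $|x_p-i'|<1/2$, which is impossible. So $H$ is locally acyclic.

**The corollary.** Identify $\bot$ with $0$. For every integer vector $o$ we have $H_i(o,0)=\omega_i(o)$. Extend each $T_i$ to $\mathbb R$ by setting $T_i(u)=T_i(0)$ for $u\notin\{0,1\}$. By Theorem 2.4(b), the problem $x=T\circ H(x,0)$ has exactly one solution in $\mathbb R^d$. Any solution has $x_i\in\mathrm{ch}(i)\cup\{0\}$ for all $i$, and on this finite set the problem coincides with the system in the corollary. ∎

### A.6 Proof of Theorem 4.1

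Take $\mathcal F_i=\{H_i(\cdot,r),\tilde H_i(\cdot,r):r\in\mathbb Q\}$. The associated local graph is $\mathcal G_H(x)\cup\mathcal G_{\tilde H}(x)$, so (TP) holds by Lemma A.2. Lemma A.3 applies to both models with this common $\theta$. As in Section A.4, $\theta_i(X)$ is independent of $N_i$, and $\theta_i(\tilde X)$ is independent of $\tilde N_i$.

Define $K_i(t\mid x)=\mathbb P(H_i(x,N_i)\le t)$, and define $\tilde K_i$ likewise. Since $H_i(x,n_i)=\lim_mH_i(x,\lfloor mn_i\rfloor/m)$, the value $H_i(x,n_i)$ is a Borel function of $(\theta_i(x),n_i)$. The same holds for $\tilde H_i$. Independence then gives, almost surely,

$$\mathbb P\big(X_i\le t\mid\theta_i(X)\big)=K_i(t\mid X),\qquad \mathbb P\big(\tilde X_i\le t\mid\theta_i(\tilde X)\big)=\tilde K_i(t\mid\tilde X).$$

As $X$ and $\tilde X$ have the same law, for each $t$ we get $K_i(t\mid x)=\tilde K_i(t\mid x)$ for $\mathbb P_X$-almost every $x$.

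The map from the noise to the solution is continuous. It is onto, since any $x$ is the solution for $n_i=H_i(x,\cdot)^{-1}(x_i)$. As $N$ has full support, so does $\mathbb P_X$. The variables $H_i(x,N_i)$ and $\tilde H_i(x,\tilde N_i)$ have no atoms, so $K_i$ and $\tilde K_i$ are continuous in $x$ by dominated convergence. Hence $K_i=\tilde K_i$ everywhere.

Each $H_i(x,\cdot)$ is a continuous bijection, and thus strictly monotone. Its direction does not depend on $x$, because $H_i(x,1)-H_i(x,0)$ is continuous and never zero. Consequently

$$u_i(n_i):=K_i(H_i(x,n_i)\mid x)$$

does not depend on $x$. It equals either the distribution function of $N_i$ or one minus that function. It is a homeomorphism onto $(0,1)$, and $u_i(N_i)$ is uniform.

Define $\tilde u_i$ likewise and put $\psi_i=\tilde u_i^{-1}\circ u_i$. Then $\psi_i(N_i)$ has the law of $\tilde N_i$, and

$$K_i\big(\tilde H_i(x,\psi_i(n_i))\mid x\big)=u_i(n_i)=K_i\big(H_i(x,n_i)\mid x\big).$$

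Since $K_i(\cdot\mid x)$ is injective, the stated identity follows. Under the coupling $\tilde N_i=\psi_i(N_i)$, the two SCMs have the same equations, and hence the same solutions, under all interventions simultaneously. ∎

### A.7 Proof of Theorem 4.2 and Corollary 4.3

We begin with a local form of the leaf criterion.

**Lemma A.4.** *Let $h$ be ordered on a box $B$, and let $U=\sum_jw_j(x_j-h_j)^2$ with constants $w_j>0$. Suppose that on $B$ the function $U$ is a polynomial of degree at most two in $x_l$. Then every $h_j$ is affine in $x_l$ on $B$, and the coefficient of $x_l^2$ in $U$ is*

$$w_l+\sum_{j\ne l}w_j(\partial_lh_j)^2 .$$

*Proof.* Relabel the nodes so that the order is $1,\dots,d$. Let $\mathcal P$ be the algebra of functions on $B$ that are polynomials in $x_l$ whose coefficients are arbitrary functions of the other coordinates. For $j\le l$, the function $h_j$ does not depend on $x_l$, so $h_j\in\mathcal P$.

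Put $U_k=\sum_{j\le k}w_j(x_j-h_j)^2$, so that $U_d\in\mathcal P$. Suppose that $U_k\in\mathcal P$ for some $k>l$. Neither $h_k$ nor $U_{k-1}$ depends on $x_k$. For two admissible values $a\neq b$ of $x_k$, we therefore have

$$U_k|_{x_k=a}-U_k|_{x_k=b}=w_k(a-b)(a+b-2h_k).$$

Hence $h_k\in\mathcal P$, and then $U_{k-1}\in\mathcal P$. By downward induction, every $h_j$ lies in $\mathcal P$.

Now fix the coordinates other than $x_l$. Then $U$ is a positive combination of squares of real polynomials, whose terms of highest degree cannot cancel. Each $x_j-h_j$ therefore has degree at most one in $x_l$, and expanding the squares gives the coefficient. ∎

*Proof of Theorem 4.2.* Put $w_j=\sigma_j^{-2}$ and $v_j=\tau_j^{-2}$, and define

$$U=\sum_jw_j(x_j-h_j)^2,\qquad V=\sum_jv_j(x_j-g_j)^2 .$$

By Theorem 2.8(ii), the two observational densities are

$$\frac{e^{-U/2}}{(2\pi)^{d/2}\prod_j\sigma_j}\qquad\text{and}\qquad\frac{e^{-V/2}}{(2\pi)^{d/2}\prod_j\tau_j}.$$

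They are continuous, so they agree everywhere. Both $h$ and $g$ have a fixed point by Theorem 2.4, so $\min U=\min V=0$. Comparing the maxima of the densities gives $\prod_j\sigma_j=\prod_j\tau_j$, and then $U=V$.

**Step 1: recovery on a box.** Let $B$ be a box on which both $h$ and $g$ are ordered. Assume that their orders coincide, or that $w=v$, or that $h$ has no affine edge on $B$. We show by induction on $d$ that $w=v$ and that $h=g$ on $B$.

Let $l$ be the last node in the order of $g$. On $B$, the function $V=U$ is quadratic in $x_l$ with leading coefficient $v_l$. By Lemma A.4, every $h_j$ is affine in $x_l$ and

$$v_l=w_l+\sum_{j\ne l}w_j(\partial_lh_j)^2.\tag{3}$$

In each of the three cases, no $h_j$ depends on $x_l$ on $B$:

- If the orders coincide, then $l$ is also last for $h$.
- If $w=v$, then (3) forces all the slopes to vanish.
- If $h$ has no affine edge, this holds by definition.

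Comparing the coefficients of $x_l^2$ and $x_l$ in $U=V$ now gives $w_l=v_l$ and $h_l=g_l$ on $B$. Remove the $l$-th term from both sums. The remaining terms do not involve $x_l$, and they define two ordered systems on a box of dimension $d-1$ that satisfy the same assumption. This completes the induction.

**Step 2: the variances agree.** Under (i), apply Step 1 on the given box. Under (ii), proportionality and $\prod_j\sigma_j=\prod_j\tau_j$ give $\sigma=\tau$. Under (iii), apply Proposition 2.7 twice to find a sub-box of the given box on which both maps are ordered, and apply Step 1 there.

**Step 3: the mechanisms agree.** By Proposition 2.7, every box contains a box on which both maps are ordered. Since $w=v$, Step 1 gives $h=g$ there. Thus $h=g$ on a dense set, and everywhere by continuity.

**Step 4: counting.** Given $d!+1$ models with the same law, repeated use of Proposition 2.7 yields one box on which all of them are ordered. Two of them use the same permutation, and these two coincide by (i). ∎

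*Proof of Corollary 4.3.* Let $s^2$ be the common noise variance. By Theorem 2.8, $X$ has a positive density $p_h$. The constraint $\mathcal R(g)=0$ therefore says exactly that $g$ is locally acyclic, and in particular $h$ is feasible.

For feasible $g$, Theorem 2.8 shows that

$$p_g(x)=(2\pi s^2)^{-d/2}\exp\big(-\|x-g(x)\|_2^2/(2s^2)\big)$$

is the observational density of the ANM with mechanism $g$ and the same noise. Consequently

$$\mathbb E\|X-g(X)\|_2^2-\mathbb E\|X-h(X)\|_2^2=2s^2\,\mathrm{KL}(p_h\,\|\,p_g)\ge0 .$$

Equality forces $p_g=p_h$, and then $g=h$ by Theorem 4.2(ii). ∎
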